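# An Elementary Proof of Performance Bounds for Remote Estimation under Energy Harvesting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a Gaussian signal from the transmissions of an energy harvesting sensor is considered. The non-zero eigenvalues of the signal covariance are equal, the energy arrivals are i.i.d., and each block of samples is amplified and forwarded using all the energy collected during that block. For this system, Özçelikkale, McKelvey and Viberg derived two families of high-probability error bounds from the matrix Bernstein inequality. We give a short, self-contained proof of both families, for all parameters at which their formulas are defined. The proof uses no matrix concentration theorem, and neither Lieb's concavity theorem nor the Golden–Thompson inequality. Their place is taken by one second-derivative calculation and the scalar Jensen inequality. The argument also halves the stated failure probabilities.

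## I. Introduction

A sensor that lives on harvested energy cannot choose its transmit power in advance. The accuracy with which its observations can be reconstructed is therefore random, and a designer needs error guarantees that hold for most energy realizations. When the signal is correlated, the error depends on a sum of non-commuting matrices with random weights. In this work, we show that elementary calculus is enough to control this sum.

### A. Prior Work

The guarantees in question are Thm. 3.1 of Özçelikkale, McKelvey and Viberg [1]; see [2] for a preliminary version and [3] for a later journal treatment. The proof in [1] centers the random matrices, estimates their norms and their matrix variance, and invokes the matrix Bernstein inequality in Bennett's form [4, Ch. 8]. The main difficulty lies inside that inequality.

The usual approach to such inequalities is to bound an expected trace exponential, following Ahlswede and Winter [5]. Tropp [6] does this with Lieb's concavity theorem [7], and his recent survey [8] takes the same route. For fixed matrices with scalar weights, Oliveira [9] needs only the Golden–Thompson inequality. His argument can be adapted to the present problem, and it is the simplest earlier route known to us. It still requires a proof of Golden–Thompson, which in [9] rests on the Lie–Trotter formula and a trace inequality for matrix powers.

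Mackey, Jordan, Chen, Farrell and Tropp [10] avoid both theorems by combining exchangeable pairs, a mean value trace inequality and a differential inequality. The constants in their Bernstein inequality are weaker than those needed here. Finer eigenvalue bounds, including bounds for randomly weighted positive semi-definite matrices, are obtained in [11], [12] from Stahl's theorem on the Bessis–Moussa–Villani conjecture.

### B. Contributions

Our proof rests on the following observation. If $H$ is Hermitian and $0\preceq W\preceq I$, then $g(x)=\operatorname{tr}e^{H+xW}$ satisfies $g''\le g'$. Hence $g(\log z)$ is concave in the real variable $z$, and Jensen's inequality replaces the random weights by a constant, one at a time. The matrices in our problem add up to the identity, so what remains is a scalar.

This gives a single error bound in terms of the Laplace transform of the harvested energy (Thm. 3.2). Both families of [1] follow from it by a scalar calculation. No matrix variance, matrix logarithm, product formula or coupling appears. The only parameters left out are those at which the formulas of [1] divide by zero, and Remark 3.1 discusses them.

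The ingredients have earlier sources. The concavity of $g(\log z)$ is a consequence of Lieb's theorem, and replacing one summand at a time is the scheme of [6]. Our estimate of $g''$ is the classical upper bound on the Duhamel two-point function (see [13]), an infinitesimal form of the mean value trace inequality of [10]. The scalar calculation is Bennett's [14]. The passage to the smallest eigenvalue and the thresholding behind Bound II come from [1]. Our contribution is to note that this one-variable concavity suffices, with no loss in the constants, and that it has a direct proof of a few lines.

Section II gives the model and Section III states the bounds. Sections IV and V treat a special case and an example, and Section VI concludes. The complete proof is in Sections VII and VIII.

*Notation:* We write $A^\dagger$ for the conjugate transpose, $\preceq$ for the positive semi-definite order and $\lambda_{\min}$ for the smallest eigenvalue. Probabilities and expectations refer to the energy arrivals.

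## II. System Model

We recall the setting of [1].

### A. Signal Model

The signal $\mathbf x\in\mathbb C^N$ is zero-mean proper Gaussian with covariance $\frac{P_x}{s}U_sU_s^\dagger$, where $P_x>0$, $U_s\in\mathbb C^{N\times s}$ and $U_s^\dagger U_s=I_s$. If $u_i$ is the $i$th column of $U_s^\dagger$, then $x_i$ has variance $\sigma_{x_i}^2=\frac{P_x}{s}\|u_i\|^2$. Put
$$\eta_L=\min_i\|u_i\|^2,\qquad \eta_U=\max_i\|u_i\|^2 .$$
The bounds of [1] divide by $\eta_L$, so we assume $\eta_L>0$.

### B. Sensing and Communications to the Fusion Center

The indices $1,\dots,N$ are split into consecutive blocks $B_1,\dots,B_{N_T}$ of length $Q$. For $i\in B_k$, the fusion center receives $y_i=\sqrt{p_k}\,x_i+w_i$. The noise is white proper Gaussian with variance $\sigma_w^2>0$, independent of the signal.

### C. Energy Constraints at the Sensor

The energy packets $E_1,\dots,E_N$ are i.i.d., with mean $\mu_E>0$ and variance $\varrho_E$, and $0\le E_i\le r_E\mu_E$. Block $k$ collects $\bar E_k=\sum_{i\in B_k}E_i$ and spends all of it, so that
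$$p_k\sum_{i\in B_k}\sigma_{x_i}^2=\bar E_k. \tag{1}$$

### D. Estimation at the Fusion Center

Given the gains $p_k$, the minimum mean-square error is [1], [15, Ch. 2]
$$\varepsilon=\operatorname{tr}\Big[\Big(\frac{s}{P_x}I_s+\frac1{\sigma_w^2}\sum_{k=1}^{N_T}p_kW_k\Big)^{-1}\Big],\qquad W_k=\sum_{i\in B_k}u_iu_i^\dagger . \tag{2}$$

## III. Performance Bounds

Let $\kappa=\min\{Q\eta_U,1\}$ and $h(x)=(1+x)\log(1+x)-x$. For $\mu,\varrho,r>0$, define
$$f_{bt}(\mu,\varrho,r)=2s\exp\Big(-\frac{\varrho}{\mu^2}h\Big(\frac{\mu r}{\varrho}\Big)\Big),\qquad f_{bn}(\mu,\varrho,r)=2s\exp\Big(-\frac{r^2/2}{\mu r/3+\varrho}\Big).$$

**Theorem 3.1** ([1, Thm. 3.1]). *For the system of Section II and every $r\in(0,1/\eta_U]$, the bounds*
$$\mathbb P(\varepsilon<\varepsilon_\star)\ \ge\ 1-f_{bt}(\mu_\star,\varrho_\star,r)\ \ge\ 1-f_{bn}(\mu_\star,\varrho_\star,r) \tag{3}$$
*hold for $\star=I$ and $\star=II$, with the following parameters.*

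*I. For $\varrho_E>0$,*
$$\varepsilon_I=\frac{P_x}{1+\frac{\mu_E}{\sigma_w^2}\big(\frac1{\eta_U}-r\big)},\qquad \mu_I=\frac{\kappa}{\eta_L}\max\{r_E-1,1\},\qquad \varrho_I=\frac{\kappa}{\eta_L^2}\,\frac{\varrho_E}{Q\mu_E^2}.$$

*II. For $\gamma\in[0,Qr_E]$ such that $\bar p=\mathbb P(\bar E_1\ge\gamma\mu_E)$ lies in $(0,1)$,*
$$\varepsilon_{II}=\frac{P_x}{1+\frac{\bar p\gamma\mu_E}{Q\sigma_w^2}\big(\frac1{\eta_U}-r\big)},\qquad \mu_{II}=\frac{\kappa}{\eta_L}\max\Big\{\frac1{\bar p}-1,1\Big\},\qquad \varrho_{II}=\frac{\kappa}{\eta_L^2}\Big(\frac1{\bar p}-1\Big).$$

**Proof:** See Section VIII, where (3) is obtained with $\frac12f_{bt}$ and $\frac12f_{bn}$ in place of $f_{bt}$ and $f_{bn}$.

Both parts come from one inequality. For $a\ge0$, define the strictly decreasing function
$$D(a)=\frac{P_x}{1+a/(\sigma_w^2Q\eta_U)} .$$

**Theorem 3.2.** *For the system of Section II and all $a\ge0$ and $\theta\ge0$,*
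$$\mathbb P\big(\varepsilon\ge D(a)\big)\le s\,\Big(\mathbb E\,e^{\theta(a-\bar E_1)}\Big)^{1/\kappa}. \tag{4}$$

**Proof:** See Section VII.

Neither $\eta_L$ nor the peak ratio $r_E$ appears in (4).

**Remark 3.1.** The conditions $\varrho_E>0$ and $0<\bar p<1$ are implicit in [1], since $f_{bt}(\mu_\star,\varrho_\star,r)$ is undefined without them. At $\bar p=0$ the parameters are infinite and there is nothing to prove. If $\varrho_E=0$ in Bound I, or if $\bar p=1$ and $\gamma>0$ in Bound II, then $\varepsilon<\varepsilon_\star$ almost surely, as shown at the end of Section VIII. Thus (3) also holds there with $f_{bt}$ read as its limit $0$.

This reading is not available at $\gamma=0$. There $\varepsilon_{II}=P_x$, and (2) shows that $\varepsilon\le P_x$, with equality exactly when no energy arrives. At that endpoint, a probability-one statement needs "$\le$" in place of "$<$" unless $\mathbb P(E_1=0)=0$.

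## IV. Circularly Wide-Sense Stationary Signals

For these signals the columns of $U_s$ are columns of the unitary DFT matrix, so $\eta_U=s/N$ and $Q/\kappa=\max\{Q,N/s\}$. Take $a=Q\alpha$ with $\alpha\ge0$ in (4). Since the packets within a block are i.i.d.,
$$\mathbb P\Big(\varepsilon\ge\frac{P_x}{1+N\alpha/(s\sigma_w^2)}\Big)\le s\,\Big(\inf_{\theta\ge0}\mathbb E\,e^{\theta(\alpha-E_1)}\Big)^{\max\{Q,\,N/s\}}. \tag{5}$$
This guarantee is the same for all buffer sizes $Q\le N/s$. The actual error may still depend on $Q$ in that range.

## V. Numerical Results

We use one of the settings of [1]: a circularly wide-sense stationary signal with $N=256$, $s=4$ and $Q=1$, and packets equal to $1$ with probability $0.4$ and to $0$ otherwise. The choices $r=32$ in Bound I and $\alpha=0.2$ in (5) both give the error level $P_x/(1+12.8/\sigma_w^2)$. The failure probability is bounded by
$$f_{bt}(1.5,\,96,\,32)\approx0.079$$
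according to (3), and by
$$4\big(2^{0.2}(3/4)^{0.8}\big)^{64}\approx0.011$$
according to (5).

## VI. Conclusions

We have derived both bounds of [1, Thm. 3.1] from the inequality $g''\le g'$ and scalar estimates. The derivation uses three features of the model: the matrices $W_k$ are fixed and positive semi-definite, they sum to the identity, and their weights are i.i.d. scalars. We do not claim a new proof of the matrix Bernstein inequality for general random matrices.

## VII. Proof of Thm. 3.2

We first reduce the error to an eigenvalue. By definition, $W_k\succeq0$, $\sum_kW_k=I_s$ and $\operatorname{tr}W_k\le Q\eta_U$. Hence $0\preceq W_k\preceq\kappa I_s$. By (1),
$$p_k=\frac{s}{P_x}\,\frac{\bar E_k}{\operatorname{tr}W_k}\ \ge\ \frac{s}{P_x}\,\frac{\bar E_k}{Q\eta_U}.$$
Put $A=\sum_k\bar E_kW_k$. Each of the $s$ eigenvalues of the matrix inverted in (2) is then at least $s/D(\lambda_{\min}(A))$. Therefore
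$$\varepsilon\le D(\lambda_{\min}(A)). \tag{6}$$

The next lemma is the only step in which non-commutativity matters.

**Lemma 7.1.** *Let $H$ be Hermitian, let $0\preceq W\preceq I$, and let $\xi$ be a bounded real random variable. Then*
$$\mathbb E\operatorname{tr}e^{H+\xi W}\le\operatorname{tr}e^{H+cW},\qquad\text{where } c=\log\mathbb E\,e^{\xi}.$$

**Proof:** Write $M=H+xW$ and $g(x)=\operatorname{tr}e^{M}$. Integrating the $\tau$-derivative of $e^{\tau M'}e^{(1-\tau)M}$ gives $e^{M'}-e^M=\int_0^1e^{\tau M'}(M'-M)e^{(1-\tau)M}d\tau$ for any matrix $M'$. This yields Duhamel's formula
$$\frac{d}{dx}e^{M}=\int_0^1e^{\tau M}We^{(1-\tau)M}\,d\tau .$$
Taking the trace gives $g'(x)=\operatorname{tr}(We^M)$. Apply the formula once more, and evaluate the result in an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_i$:
$$\begin{aligned}
g''(x)&=\sum_{i,j}|W_{ij}|^2\int_0^1e^{\tau\lambda_j+(1-\tau)\lambda_i}\,d\tau\ \le\ \sum_{i,j}|W_{ij}|^2\,\frac{e^{\lambda_i}+e^{\lambda_j}}2\\
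&=\sum_i(W^2)_{ii}\,e^{\lambda_i}\ \le\ \sum_iW_{ii}\,e^{\lambda_i}=g'(x).
\end{aligned}$$
The first inequality is convexity of the scalar exponential, and the second is $W^2\preceq W$.

The function $z\mapsto g(\log z)$ has second derivative $(g''-g')(\log z)/z^2\le0$, so it is concave on $(0,\infty)$. Jensen's inequality for $z=e^\xi$ gives $\mathbb E\,g(\xi)\le g(c)$. ∎

Now let $\xi_k=\theta(a-\bar E_k)$ and $c=\log\mathbb E\,e^{\xi_1}$. If $\varepsilon\ge D(a)$, then $\lambda_{\min}(A)\le a$ by (6). In that case the matrix $\sum_k\xi_kW_k/\kappa=\theta(aI_s-A)/\kappa$ has a non-negative eigenvalue, so its exponential has trace at least $1$. Hence
$$\mathbb P\big(\varepsilon\ge D(a)\big)\le\mathbb E\operatorname{tr}\exp\Big(\sum_k\xi_k\frac{W_k}{\kappa}\Big)\le\operatorname{tr}\exp\Big(\sum_kc\,\frac{W_k}{\kappa}\Big)=s\,e^{c/\kappa}.$$
For the second inequality, the $\xi_k$ are i.i.d., so Lemma 7.1 with $W=W_k/\kappa$ replaces each $\xi_k$ in turn by $c$, conditionally on the remaining variables. This is (4). ∎

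## VIII. Proof of Thm. 3.1

The rest of the argument is scalar. We choose a random variable $X$ with $0\le X\le\bar E_1$, and denote its mean by $m$ and its variance by $vm^2$:

| Bound | $X$ | $m$ | $v$ |
|---|---|---|---|
| I | $\bar E_1$ | $Q\mu_E$ | $\varrho_E/(Q\mu_E^2)$ |
| II | $\gamma\mu_E\,\mathbf 1\{\bar E_1\ge\gamma\mu_E\}$ | $\bar p\gamma\mu_E$ | $1/\bar p-1$ |

In both rows $m>0$ and $v>0$, since $\bar p<1$ forces $\gamma>0$. Put $\delta=r\eta_U\in(0,1]$. Substitution, together with $\eta_L\le\eta_U$, shows that in both cases
$$\varepsilon_\star=D\big(m(1-\delta)\big),\qquad \mu_\star\ge\frac{\kappa}{\eta_U},\qquad \varrho_\star\ge\frac{v\kappa}{\eta_U^2}. \tag{7}$$

The variable $Y=1-X/m$ has mean $0$ and variance $v$, and $Y\le1$. For $t\ge0$, Taylor's formula gives
$$e^{tY}-1-tY=Y^2\int_0^t(t-\tau)e^{\tau Y}d\tau\le Y^2(e^t-1-t).$$
Hence $\log\mathbb E\,e^{tY}\le v(e^t-1-t)$. Apply (4) with $a=m(1-\delta)$ and $\theta=t/m$, noting that $\theta(a-\bar E_1)\le t(Y-\delta)$. With $t=\log(1+\delta/v)$ we obtain
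$$\mathbb P(\varepsilon\ge\varepsilon_\star)\le s\exp\Big(\frac{v(e^t-1-t)-t\delta}{\kappa}\Big)=s\exp\Big(-\frac v\kappa\,h\Big(\frac\delta v\Big)\Big). \tag{8}$$

It remains to compare (8) with (3). Since $h(0)=h'(0)=0$ and $h''(x)=1/(1+x)$, Taylor's formula in $r$ gives
$$\psi(\mu,\varrho):=\frac{\varrho}{\mu^2}\,h\Big(\frac{\mu r}{\varrho}\Big)=\int_0^r\frac{r-\tau}{\varrho+\mu\tau}\,d\tau .$$
Thus $\psi$ decreases in both $\mu$ and $\varrho$. The weight $r-\tau$ on $[0,r]$ has mass $r^2/2$ and center of mass $r/3$, so Jensen's inequality also gives $\psi(\mu,\varrho)\ge\frac{r^2/2}{\varrho+\mu r/3}$. By (7),
$$\frac v\kappa\,h\Big(\frac\delta v\Big)=\psi\Big(\frac\kappa{\eta_U},\frac{v\kappa}{\eta_U^2}\Big)\ \ge\ \psi(\mu_\star,\varrho_\star)\ \ge\ \frac{r^2/2}{\varrho_\star+\mu_\star r/3}.$$
Inserting this in (8) yields
$$\mathbb P(\varepsilon\ge\varepsilon_\star)\le\tfrac12f_{bt}(\mu_\star,\varrho_\star,r)\le\tfrac12f_{bn}(\mu_\star,\varrho_\star,r),$$
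which implies (3). ∎

Finally, in the two limiting cases of Remark 3.1 we have $v=0$ and $m>0$. Then every $\bar E_k\ge m$ almost surely, so $A\succeq mI_s$, and (6) gives $\varepsilon\le D(m)<\varepsilon_\star$.
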